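# Sharp Asymptotic Minimax Risk of Linear Prediction With Fragmentary Data Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

In fragmentary data, each subject has the response and only some of the $p$ covariates. Model averaging for such data has been justified by comparison with other averages of the same candidates. We determine the best worst-case accuracy over all predictors, for a new subject with every covariate, when availability is independent of the data. Let $n_1$ be the number of complete cases and $N_j$ the number of subjects with at least $j$ covariates. Suppose the full linear model has error variance $\sigma^2$ and no pattern's model has error variance above $\sigma^2/q$, for a fixed $q\in(0,1)$. Let $p\to\infty$ and $p/n_1\to0$. Under tail conditions that allow heteroscedasticity and any nonsingular covariance, the minimax risk for arbitrary patterns is asymptotic to $\sigma^2\{(1-q)p/n_1+q\sum_j1/N_j\}$. Thus, to first order, it depends on how many covariates each subject has and not on which ones. A tuning-free estimator attains it when complete cases are a nonvanishing fraction of the sample. For normal data with given $R^2$, the nested design is best among designs with the same counts at every sample size. For normal data with a fixed number of large covariate blocks, either nested or satisfying a lattice conditional independence condition, we also find the sharp risk when dimensions are proportional to sample sizes.

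KEY WORDS: Asymptotic optimality; Block-missing data; Heteroscedastic errors; Minimax risk; Model averaging; Multiple data sources.

## 1. INTRODUCTION

When records from several sources are linked, most subjects are usually found in only some of them. Fang, Lan, Tong, and Shao (2019) called such data fragmentary. In their study of loan applicants' incomes, five sources produced ten availability patterns, and only 115 of 1384 applicants had every covariate. The practical question is how much the other 1269 are worth for prediction.

Let $(y_i,x_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, with covariates indexed by $D=\{1,\ldots,p\}$. For subject $i$ we observe $y_i$ and the covariates in $D_i\subseteq D$. The *design* $(D_1,\ldots,D_n)$ is nonrandom, which covers missingness completely at random by conditioning. The distinct patterns are $\Delta_1,\ldots,\Delta_K$, and $n_1$ subjects are complete. Order the subjects so that $d_i=|D_i|$ is nonincreasing, and put
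$$N_j=\#\{i:d_i\ge j\},\qquad H=\sum_{j=1}^p\frac1{N_j}.$$
The $N_j$ are the column totals after all available entries are pushed to the left, as in Table 1. We call the resulting design, $D_i=\{1,\ldots,d_i\}$, the *nested design with the same counts*.

Table 1. A design and its nested version, with $(N_1,\ldots,N_4)=(5,4,2,1)$

| Subject | $X_1$ | $X_2$ | $X_3$ | $X_4$ | | $X_1$ | $X_2$ | $X_3$ | $X_4$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | * | * | * | * | | * | * | * | * |
| 2 | * | | * | * | | * | * | * | |
| 3 | | * | | * | → | * | * | | |
| 4 | * | | * | | | * | * | | |
| 5 | | * | | | | * | | | |

For $\Delta\subseteq D$, let $\beta_\Delta\in\mathbb R^p$ be the population least-squares coefficient of $Y$ on $X_\Delta$, padded with zeros. Put $e_\Delta=Y-X^\top\beta_\Delta$, $\sigma_\Delta^2=Ee_\Delta^2$, and $\beta=\beta_D$. For a new complete subject $(y^*,x^*)$ the target is $\mu^*=x^{*\top}\beta$, which is $E(y^*|x^*)$ if the linear model holds. A predictor $\hat\mu$ is any measurable function of the observed data and $x^*$. Its risk, and the minimax risk over a class $\mathcal C$ of laws, are
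$$\mathcal R(\hat\mu,P)=E_P(\hat\mu-\mu^*)^2,\qquad \mathcal M(\mathcal C)=\inf_{\hat\mu}\sup_{P\in\mathcal C}\mathcal R(\hat\mu,P).$$

Zhang (2013) and Fang et al. (2019) fitted one candidate model per pattern and averaged the fits. Yuan, Fang, and Ni (2022) and Yuan, Wu, and Fang (2022) developed the approach further. Their optimality theorems compare the selected weights with the best weights, and so leave open whether another procedure does better.

Other work gives lower bounds. Robins, Rotnitzky, and Zhao (1994), Cheng, Cheng, and Duchi (2023), and Berrett (2024) studied local efficiency in fixed dimension. Ayme et al. (2022) obtained minimax rates when each pattern may have its own regression. Closest to our problem, Risebrow and Berrett (2026) found minimax rates for estimating $\beta$. Their constants depend on eigenvalue bounds and, for blockwise patterns, on the number of patterns.

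In this article we find the minimax risk with its exact constant, for any number of patterns and without eigenvalue bounds. Under conditions (C1) and (C2) below, with $p\to\infty$ and $p/n_1\to0$, it is asymptotic to
$$\sigma^2\Big\{(1-q)\frac p{n_1}+qH\Big\}.\tag{1}$$
Here $\sigma^2=\sigma_D^2$, and $q\in(0,1)$ is a fixed lower bound on $\sigma^2/\sigma^2_{\Delta_k}$ for all $k$. Complete-case least squares has risk about $\sigma^2p/n_1$. The whole value of the incomplete subjects therefore lies in the constant, and a rate cannot reveal it.

Section 2 presents the estimator and Section 3 the theory. Section 4 evaluates (1) for the income design, and Section 5 concludes. The proofs are in the Appendix.

## 2. CORRECTED COMPLETE-CASE APPROACH

### 2.1 Idea and Procedure

Fit every candidate model on the complete cases. Let $\tilde\beta_\Delta$ be the coefficient, padded with zeros, and $\mathrm{RSS}_\Delta$ the residual sum of squares. An incomplete subject $i$ gives an out-of-sample check of the fit $\tilde\beta_{D_i}$. The error of that fit is correlated with the error of the full fit $\tilde\beta_D$, so the check can be used to correct $\tilde\beta_D$. We propose
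$$\hat\beta=\tilde\beta_D+\hat q\sum_{i=n_1+1}^nW_ix_i\,(y_i-x_i^\top\tilde\beta_{D_i}),\qquad \hat q=\frac{\mathrm{RSS}_D}{\max_k\mathrm{RSS}_{\Delta_k}}.\tag{2}$$
The matrix $W_i$ vanishes outside $D_i\times D_i$, so unavailable entries never enter.

The predictor $\hat\mu^*$ is $x^{*\top}\hat\beta$ truncated to $[-\ell,\ell]$, where $\ell=\sum_{i\le n_1}|y_i|$. We set $\hat\mu^*=0$ if the complete-case second moment matrix of $(X,Y)$ is singular. These two conventions only control rare events.

### 2.2 Weight Construction

Let $S=n_1^{-1}\sum_{i\le n_1}x_ix_i^\top$. We divide $S^{-1}$ among the subjects, starting with the one who has the fewest covariates. Put $\Omega_n=S^{-1}$ and, for $i=n,n-1,\ldots,n_1+1$,
$$W_i=\frac1i\big\{(\Omega_i^{-1})_{D_iD_i}\big\}^{-1}\ \text{(padded with zeros)},\qquad \Omega_{i-1}=\Omega_i-W_i.\tag{3}$$

*Remark 1.* Correcting a complete-case estimator with terms from reduced models is an old idea (Robins, Rotnitzky, and Zhao 1994; Chen and Chen 2000). The new ingredient is the recursion (3). It yields the bound $H$ however the patterns overlap. Its weights are also positive semidefinite, which lets one factor $\hat q$ serve all patterns whatever the correlations among their residuals. A pattern may occur only once.

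## 3. THEORETICAL RESULTS

### 3.1 Arbitrary Patterns

We start with a deterministic property of the weights.

**Lemma 1.** If $n_1\ge1$ and $S$ is positive definite, then (3) is well defined, $0\preceq W_i\preceq S^{-1}/i$, and
$$\frac1{n_1}\operatorname{tr}\{(\Omega_{n_1}S)^2\}+\sum_{i>n_1}\operatorname{tr}\{(W_iS)^2\}\le H.$$

Let $\mathcal P$ be the class of laws satisfying the following conditions.

(C1) $\sigma_D^2=\sigma^2$, $\max_k\sigma_{\Delta_k}^2\le\sigma^2/q$, and $EY^2\le\kappa\sigma^2$.

(C2) The second moment matrix $\Gamma$ of $(X^\top,Y)^\top$ is nonsingular. The vector $z=\Gamma^{-1/2}(X^\top,Y)^\top$ satisfies $E\exp\{(u^\top z)^2/\kappa\}\le2$ for all unit vectors $u$, and $\operatorname{var}(z^\top Mz)\le\kappa\operatorname{tr}(M^2)$ for all symmetric $M$.

In (C1), if a main source is available for everyone, $\sigma^2/q$ can be taken as the error variance from that source alone. Condition (C2) allows an intercept and heteroscedasticity. For example, it holds if $X$ is a nonsingular linear transformation of a constant and independent, standardized, uniformly sub-Gaussian variables, and $e_D/\sigma$ is uniformly sub-Gaussian given $X$. No candidate model needs to be correct.

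Let $\mathcal N$ be the class of centered nonsingular normal laws with $\sigma_D^2=\sigma^2$ and $\operatorname{var}(Y)=\sigma^2/q$, so that $R^2=1-q$. If $\kappa\ge\max(3,1/q)$, then $\mathcal N\subseteq\mathcal P$.

**Theorem 1.** Fix $\sigma^2>0$, and consider any sequence of designs with $p\to\infty$ and $p/n_1\to0$.

(a) For fixed $q\in(0,1)$ and $\kappa\ge\max(3,1/q)$, both $\mathcal M(\mathcal P)$ and $\mathcal M(\mathcal N)$ equal
$$\{1+o(1)\}\,\sigma^2\Big\{(1-q)\frac p{n_1}+q\sum_{j=1}^p\frac1{N_j}\Big\}.$$

(b) If in addition $n=O(n_1)$, the same holds for $\sup_{P\in\mathcal P}\mathcal R(\hat\mu^*,P)$.

(c) If instead $R^2=1-q\to0$, then $\mathcal M(\mathcal N)=\sigma^2R^2H/(R^2+H)+o(p/n_1)$.

The predictor $\hat\mu^*$ uses none of $\sigma^2$, $q$, and $\kappa$. The lower bounds rest on the next result, which involves no limit.

**Theorem 2.** For every design, every $\sigma^2>0$, and every $q\in(0,1)$,
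$$\mathcal M(\mathcal N)\ \ge\ \mathcal M^{\rm nest}(\mathcal N)\ \ge\ \sigma^2(1-q)\min\Big\{1,\frac{p-1}{n_1+1}\Big\},$$
where $\mathcal M^{\rm nest}$ refers to the nested design with the same counts.

So for fixed $q$ and $p\ge2$, the assumption $p/n_1\to0$, also made by Fang et al. (2019), is necessary for uniformly consistent prediction over $\mathcal N$. The theorem also bears on data collection. Giving each subject the $d_i$ cheapest covariates costs no more than any design with those counts, and its minimax risk over $\mathcal N$ is no larger.

*Remark 2.* Averaging the pattern-wise least-squares fits with weights in the simplex need not improve on complete cases. Take $P\in\mathcal N$ with $q$ and $K$ fixed and $\sigma^2_{\Delta_k}-\sigma^2$ bounded away from zero for the incomplete patterns. Use coordinates with $EXX^\top=I$, and let $t$ be the total weight on those patterns. Since $\beta^\top(\beta-\beta_{\Delta_k})=\sigma_{\Delta_k}^2-\sigma^2$, the average differs from $\tilde\beta_D$ by a vector of length at least $ct$, with probability tending to one. The inner product of that vector with $\tilde\beta_D-\beta$ is $t\,o_p(\sqrt{p/n_1})$. Hence even the best weights reduce the loss by only $o_p(p/n_1)$.

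*Remark 3.* For a new subject with covariates $D^*\ne D$, Fang et al. (2019) ignored the covariates outside $D^*$. If the class restricts only the law of $(Y,X_{D^*})$, this loses nothing in minimax risk, because the other covariates could be independent noise. Theorem 1 then applies with $D^*$ in place of $D$ and $D_i\cap D^*$ in place of $D_i$.

### 3.2 Dimensions Comparable to Sample Sizes

We now drop the condition $p/n_1\to0$, at the price of normality and more structure. A *block* is a maximal set of covariates that are available for exactly the same subjects. Block $a=1,\ldots,A$ has $c_a$ covariates and subject set $\mathcal I_a$. Put $\nu_a=|\mathcal I_a|-1$, assume $\nu_a\ge1$, and number the blocks so that $\nu_a$ is nonincreasing.

Let $U_a=\bigcap_{i\in\mathcal I_a}D_i$, and let $U_a^-$ be $U_a$ without block $a$. Then $U_a^-$ is a union of earlier blocks. We assume:

(C3) Given $Y$ and $X_{U_a^-}$, block $a$ is independent of the other earlier blocks.

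This is the lattice conditional independence model of Andersson and Perlman (1991). For nested patterns it imposes no restriction.

Write $\tau_0=1/\operatorname{var}(Y)$, $\tau_a=1/\sigma^2_{U_a}$, $\tau_a^-=1/\sigma^2_{U_a^-}$, and $\delta_a=\tau_a-\tau_a^-$. Let $\mathcal L$ be the class of centered nonsingular normal laws satisfying (C3) with given $\tau_0,\delta_1,\ldots,\delta_A$. These numbers determine each $\tau_a$ and $\tau_a^-$, and also $\tau=1/\sigma_D^2=\tau_0+\sum_a\delta_a$. Define
$$\lambda_a=\delta_a\Big/\Big\{\frac{\tau_a}{1-|U_a|/\nu_a}-\frac{\tau_a^-}{1-|U_a^-|/\nu_a}\Big\}$$
if $\nu_a>|U_a|$, and $\lambda_a=0$ otherwise. Put
$$T=\tau_0+\sum_a\lambda_a\delta_a,\qquad \rho=\frac1T-\frac1\tau .$$
When $\nu_a>|U_a|$, let $\hat\mu_a$ and $\hat\mu_a^-$ be the least-squares predictions from $U_a$ and from $U_a^-$, both fitted on $\mathcal I_a$. Consider the signed model average
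$$\bar\mu=\frac1T\sum_a\lambda_a(\tau_a\hat\mu_a-\tau_a^-\hat\mu_a^-).$$

**Theorem 3.** Let $\epsilon=7/\sqrt{\min_ac_a}$. For every design as above and all $\tau_0>0$ and $\delta_a\ge0$,
$$\frac{1-\epsilon}{1+\epsilon\tau\rho}\,\rho\ \le\ \mathcal M(\mathcal L)\ \le\ \sup_{P\in\mathcal L}\mathcal R(\bar\mu,P)\ \le\ \Big(1+2\sum_a\frac1{c_a}\Big)\rho .$$
For nested patterns, $\mathcal R(\bar\mu,P)=\rho$ for every $P\in\mathcal L$.

The weights can be learned from complete cases, in the spirit of Fang et al. (2019).

**Corollary 1.** Suppose $A$ is fixed, $\min_ac_a\to\infty$, $n_1\to\infty$, and $\tau\rho$ is bounded away from zero and infinity. Hold out $h$ complete cases, where $h\to\infty$ and $h=o(n_1)$. Fit the $\hat\mu_a$ and $\hat\mu_a^-$ on the remaining data, and choose their weights by unconstrained least squares on the held-out cases. Then the maximum risk of this predictor over $\mathcal L$, and $\mathcal M(\mathcal L)$, both equal $\{1+o(1)\}\rho$.

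For nested patterns the $\hat\mu_a$ are the candidates of Fang et al. (2019). The additional candidates $\hat\mu_a^-$ refit each smaller model on the next smaller sample, and they enter $\bar\mu$ with nonpositive weights. Corollary 1 allows $n_1<p$. With one block, $\rho$ is the risk of the best multiple of least squares, which Dicker (2013) showed to be asymptotically optimal among equivariant rules.

## 4. APPLICATION TO THE PERSONAL INCOME DESIGN

Tables 2 and 3 of Fang et al. (2019) give $p=26$, $n_1=115$, and the following counts.

Table 2. Counts for the personal income design

| $j$ | 1–6 | 7–10 | 11 | 12–13 | 14–15 | 16–17 | 18–21 | 22 | 23–26 |
|---|---|---|---|---|---|---|---|---|---|
| $N_j$ | 1384 | 1082 | 860 | 849 | 747 | 527 | 376 | 144 | 115 |

Here $H=0.0704$ and $p/n_1=0.2261$, so (1) is $1-0.69q$ times $\sigma^2p/n_1$. In the worst case, the whole sample is worth about 175 complete cases if $q=0.5$, and about 300 if $q=0.9$. These figures evaluate an asymptotic formula at a moderate $p/n_1$. They are not a reanalysis of the data.

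## 5. CONCLUDING REMARKS

Under the conditions of Theorem 1(a), incomplete subjects remove the fraction $q(1-n_1H/p)$ of the complete-case risk in the worst case, and no method can guarantee more.

The least favorable laws have nearly collinear covariates. Under eigenvalue bounds the identity of the available covariates does matter (Risebrow and Berrett 2026), and (1) is then only an upper bound.

Two problems remain open. We have not treated availability that depends on observed covariates, which Fang et al. (2019) allowed. Nor have we found the sharp risk when $p/n_1$ stays positive and (C3) is not assumed. In that case we do not know whether the first inequality of Theorem 2 is asymptotically an equality.

## APPENDIX: PROOFS

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### A.1 Proof of Lemma 1

For $\Omega\succ0$ and a subspace $V$ with basis matrix $B$, put $\Omega_{/V}=B(B^\top\Omega^{-1}B)^{-1}B^\top$, the shorted operator of W. N. Anderson (1971). It is monotone and positively homogeneous in $\Omega$. Also $0\preceq\Omega_{/V}\preceq\Omega$, because $\Omega^{-1/2}\Omega_{/V}\Omega^{-1/2}$ is a projection.

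Recursion (3) says that $W_i=(\Omega_i)_{/V_i}/i$, where $V_i$ is the $d_i$-dimensional space of coefficient vectors supported on $D_i$. This description survives a linear change of coordinates. We may therefore take $S=I$, with the $V_i$ arbitrary subspaces. By induction,
$$0\prec(1-1/i)\Omega_i\preceq\Omega_{i-1}\preceq\Omega_i\preceq I,\tag{A.1}$$
which gives the first two claims.

Let $a_i=\|iW_i\|_F^2$ and take $B$ orthonormal. By Cauchy interlacing for $B^\top\Omega_i^{-1}B$, the $l$th smallest nonzero eigenvalue of $iW_i$ is at least the $l$th smallest eigenvalue of $\Omega_i$. Hence $\|\Omega_i\|_F^2-a_i\le p-d_i$.

Since $\Omega_i\succeq iW_i\succeq0$, we have $\operatorname{tr}(\Omega_iW_i)\ge a_i/i$. So $\|\Omega_{i-1}\|_F^2\le\|\Omega_i\|_F^2-(2i-1)a_i/i^2$, and
$$\frac{\|\Omega_{i-1}\|_F^2}{i-1}+\|W_i\|_F^2-\frac{\|\Omega_i\|_F^2}{i}\le\frac{\|\Omega_i\|_F^2-a_i}{i(i-1)}\le\frac{p-d_i}{i(i-1)}.$$
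Sum over $i>n_1$, using $\Omega_n=I$ and $p-d_i=\#\{j:N_j<i\}$. The left side in the lemma is then at most
$$\sum_{j=1}^p\Big\{\frac1n+\sum_{i=N_j+1}^n\frac1{i(i-1)}\Big\}=H.\qquad\square$$

### A.2 Upper Bounds in Theorem 1

First suppose $n\le Ln_1$ for a fixed $L$. Constants below depend only on $L$ and $\kappa$. Take $\sigma=1$, and choose coordinates with $EXX^\top=I$. Let $P_i$ project onto $V_i$, let $e_{(i)}=e_{D_i}$, and let $q_P=1/\max_k\sigma_{\Delta_k}^2\in[q,1]$.

For any matrix $M$ and linear forms $e,e'$ in $z$, (C2) and the Cauchy–Schwarz inequality give
$$|E(X^\top MX\,ee')-\operatorname{tr}(M)E(ee')|\le\kappa\|M\|_F(Ee^2\,Ee'^2)^{1/2}.\tag{A.2}$$

*Step 1: a good event.* Put $\eta=(p/n_1)^{1/3}$. Let $\mathcal A$ be the event that the complete-case second moment matrix of $z$ is within $\eta$ of $I$.

By Vershynin (2012, Theorem 5.39), the singular values of an $n_1\times(p+1)$ matrix with independent isotropic sub-Gaussian rows lie within $C\sqrt{p+1}+t$ of $\sqrt{n_1}$, except with probability $2e^{-ct^2}$. Thus $P(\mathcal A^c)\le2\exp(-cn_1^{1/3})$ eventually.

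On $\mathcal A$, each $\mathrm{RSS}_\Delta/n_1$ is within a factor $1\pm\eta$ of $\sigma_\Delta^2$, so $\hat q=q_P+O(\eta)$. Let $g_i$ be the complete-case average of the mean-zero vector $P_iXe_{(i)}$. On $\mathcal A$, uniformly in $i=1,\ldots,n$,
$$\|g_i\|=O(\eta),\qquad\tilde\beta_{D_i}-\beta_{D_i}=(P_iSP_i)^+g_i=g_i+O(\eta^2).\tag{A.3}$$

*Step 2: stability of the weights.* Let $\Omega_i^0,W_i^0$ be given by (3) with $S=I$. Suppose $\Omega_i-\Omega_i^0$ lies between $\pm\alpha\Omega_i^0$, with $\alpha<1$. By monotonicity and homogeneity, $W_i-W_i^0$ lies between $\pm\alpha W_i^0$. By (A.1), $\Omega_{i-1}-\Omega_{i-1}^0$ then lies between $\pm\alpha\frac{i+1}{i-1}\Omega^0_{i-1}$.

The product of the factors $(i+1)/(i-1)$ over $n_1<i\le n$ is at most $L^2$. Hence $\|W_i-W_i^0\|=O(\eta/n_1)$ on $\mathcal A$.

*Step 3: the conditional mean.* Given the complete cases, the $i$th summand in (2) has mean $-W_i(\tilde\beta_{D_i}-\beta_{D_i})$. By (A.3) and Step 2, on $\mathcal A$ the conditional mean of $\hat\beta-\beta$ is within $O(\eta^2)=o(\sqrt{p/n_1})$ of the complete-case average of
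$$\psi=Xe_D-q_P\sum_{i>n_1}W_i^0Xe_{(i)},\qquad E\psi=0.$$
We have $E(e_De_{(i)})=1$, $E(e_{(i)}e_{(l)})\le1/q_P$, and $\operatorname{tr}(W_i^0W_l^0)\ge0$. Also $\sum_i\|W_i^0\|\le L$. Put $W=\sum_iW_i^0=I-\Omega_{n_1}^0$. Then (A.2) gives
$$E\|\psi\|^2\le p-2q_P\operatorname{tr}W+q_P\operatorname{tr}(W^2)+O(\sqrt p)=(1-q_P)p+q_P\|\Omega_{n_1}^0\|_F^2+O(\sqrt p).$$

*Step 4: the conditional variance.* The summands in (2) are conditionally independent. By (A.2), on $\mathcal A$ the trace of the conditional covariance of $\hat\beta$ is at most
$$\hat q^2\sum_{i>n_1}\big(\|W_i\|_F^2+\kappa\sqrt p\,\|W_i\|^2\big)\{\sigma_{D_i}^2+O(\eta^2)\}\le q_P\sum_{i>n_1}\|W_i^0\|_F^2+o(p/n_1).$$
Combine Steps 3 and 4 with Lemma 1. Since $H\le p/n_1$ and $q_P\ge q$,
$$E\{\|\hat\beta-\beta\|^21_{\mathcal A}\}\le(1-q)p/n_1+qH+o(p/n_1).\tag{A.4}$$

*Step 5: truncation.* On $\mathcal A$ we have $|\hat\mu^*-\mu^*|\le|x^{*\top}(\hat\beta-\beta)|+(|\mu^*|-\ell)_+$ and $\ell^2\ge n_1EY^2/2$. The second term therefore has second moment $O(e^{-cn_1})$ on $\mathcal A$. Off $\mathcal A$ the loss is at most $(\ell+|\mu^*|)^2$, which contributes $O\{n_1^2P(\mathcal A^c)^{1/2}\}$. Both amounts are $o(p/n_1)$. This proves the upper bound in (b).

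For (c), take $\kappa=3$ and multiply $\hat\beta$ by $w=R^2/(R^2+H)$ before truncating. Here $\|\beta\|^2=R^2/q$, so $(1-w)\|\beta\|=O(\sqrt{p/n_1})$. By Step 3, $\|E\{(\hat\beta-\beta)1_{\mathcal A}\}\|=O(\eta^2)$. The cross term in the risk is thus $o(p/n_1)$. By (A.4) and Step 5 the risk is at most
$$w^2H+(1-w)^2R^2+o(p/n_1)=R^2H/(R^2+H)+o(p/n_1).$$

For general $n$, discard all subjects after the first $Ln_1$. This increases $H$ by at most $p/(Ln_1)$. Letting $L\to\infty$ gives the upper bounds in (a) and (c). $\square$

### A.3 A General Lower Bound

Partition the covariates into ordered groups $g$ of sizes $r_g$. Suppose group $g$ is wholly observed for $m_g$ subjects and wholly missing for the others. Let $C_g$ be a union of earlier groups that is observed whenever group $g$ is. Assume $C_g$ contains $C_{g'}$ whenever it contains group $g'$, and put $j_g=|C_g|$.

Given $\tau_0>0$ and $\gamma_g\ge0$, consider the laws
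$$Y\sim N(0,1/\tau_0),\qquad X_g=\Lambda_gX_{C_g}+b_gY+\zeta_g,\qquad\|b_g\|^2=\gamma_g.\tag{A.5}$$
The $\Lambda_g$ are arbitrary, and the $\zeta_g\sim N(0,I)$ are independent of each other and of $Y$. The joint density shows that
$$\frac1{\sigma_D^2}=\tau:=\tau_0+\sum_g\gamma_g,\qquad\frac1{\sigma^2_{C_g}}=t_g:=\tau_0+\sum_{g'\subseteq C_g}\gamma_{g'},\qquad\tau e_D=\tau_0Y-\sum_gb_g^\top\zeta_g.$$

**Lemma 2.** The minimax risk over the laws (A.5) is at least $(\tau-\sum_gv_g)^{-1}-\tau^{-1}$. Here, dropping the index $g$, $v=\gamma$ if $j>m$, and otherwise
$$v=\frac\gamma{m+1}\Big\{j+\frac{(m-j)(r-1)}{r+2+\gamma(m+1-j)/t}\Big\}.$$

*Proof.* We combine the likelihood factorization of T. W. Anderson (1957) with diffuse triangular priors, a device that goes back to James and Stein (1961). Independently, let $b_g$ be uniform on its sphere and let the entries of $\Lambda_g$ be $N(0,M_g)$. Let $\mathcal G$ be generated by the observed data and $(x^*,y^*)$.

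Put $s=\tau(y^*-\mu^*)$, so that $Es^2=\tau$. Any predictor with finite Bayes risk satisfies $E\{(y^*-\hat\mu)s\}=1$. Since $y^*-\hat\mu$ is $\mathcal G$-measurable, the Cauchy–Schwarz inequality gives
$$\tau^{-1}+E(\hat\mu-\mu^*)^2=E(y^*-\hat\mu)^2\ge\{\tau-E\operatorname{var}(s|\mathcal G)\}^{-1}.$$
The likelihood factors over groups, so the pairs $(\Lambda_g,b_g)$ are independent given $\mathcal G$. Hence $\operatorname{var}(s|\mathcal G)=\sum_g\operatorname{var}(b_g^\top\zeta_g^*|\mathcal G)$.

Fix $g$ and stack the $m+1$ subjects who have this group, including the new one:
$$\mathbb X=\mathbb C\Lambda^\top+yb^\top+\mathbb Z.$$
The posterior of $(\Lambda,b)$ depends only on $(y,\mathbb C,\mathbb X)$, whose rows are exchangeable. So
$$E\operatorname{var}(b^\top\zeta^*|\mathcal G)=(m+1)^{-1}E\operatorname{tr}\operatorname{cov}(\mathbb Zb|\mathcal G).$$
Let $Q_1$ project onto the columns of $\mathbb C$, and $Q_2$ onto the orthogonal complement of the columns of $(\mathbb C,y)$. Put $\Xi=(I+M\mathbb C\mathbb C^\top)^{-1}$, which decreases to $I-Q_1$ as $M\to\infty$. We bound the $Q_1$ and $Q_2$ parts of the trace separately.

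Conditioning also on $b$ can only reduce the expected variance, and it makes the covariance of $\mathbb Zb$ equal to $\gamma(I-\Xi)$. The $Q_1$ part is therefore at least $\gamma\min(j,m+1)-o(1)$ as $M\to\infty$. This settles the case $j>m$.

Now let $j\le m$ and put $\iota=y^\top\Xi y$. Given $(y,\mathbb C)$, the statistic $u=\mathbb X^\top\Xi y/\iota$ is sufficient for $b$ and has law $N(b,I/\iota)$. The matrix $Q_2\mathbb Z=Q_2\mathbb X$ is observed, and it is independent of $(u,b)$ given $(y,\mathbb C)$. So the $Q_2$ part equals $(m-j)E\|b-E(b|u,\iota)\|^2$.

By symmetry, $E(b|u,\iota)$ is parallel to $u$. With $\xi\sim N(0,1)$, this gives
$$E\|b-E(b|u,\iota)\|^2\ge\gamma E\frac{\chi^2_{r-1}}{\chi^2_{r-1}+(\sqrt{\gamma\iota}+\xi)^2}\ge\frac{\gamma(r-1)}{r+2+\gamma E\iota}.$$
The last step uses $E\{\chi_k^2f(\chi_k^2)\}=kEf(\chi_{k+2}^2)$ and Jensen's inequality. As $M\to\infty$, $E\iota\to E\|(I-Q_1)y\|^2=(m+1-j)/t$.

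The law of $(y,\mathbb C)$ involves only the priors of earlier groups. We can therefore choose $M_1,M_2,\ldots$ in turn so that each term is at least $v_g$ minus an arbitrarily small amount. $\square$

### A.4 Proof of Theorem 2 and the Lower Bounds in Theorem 1

Let $F_\varepsilon$ be the $p\times p$ matrix with $(j,l)$ entry $j^{l-1}\varepsilon^l$. If $(Y,X')$ has law $P\in\mathcal N$, then $(Y,X)$ with $X=F_\varepsilon X'$ has a law in $\mathcal N$ with the same target.

Any $d$ rows and the first $d$ columns of $F_\varepsilon$ form a scaled Vandermonde matrix, which is invertible. So if $|\Delta|=d$, a known invertible map turns $X_\Delta$ into $X'_{\le d}+E_{\Delta,\varepsilon}X'_{>d}$, where $E_{\Delta,\varepsilon}=O(\varepsilon)$.

Take a predictor with maximum risk $\bar r<\infty$. Write it as a function $f_\varepsilon$ of the transformed data and $x'^*$. For all $P\in\mathcal N$,
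$$\int(f_\varepsilon-\mu_P)^2\varphi_{P,\varepsilon}\le\bar r,$$
where $\mu_P$ is the target and $\varphi_{P,\varepsilon}$ is a normal density. As $\varepsilon\to0$, this density converges locally uniformly to the positive density $\varphi_{P,0}$ of the nested design.

Using one fixed $P$, we see that $f_\varepsilon$ is bounded in $L^2$ on every ball. Along a subsequence it converges weakly on every ball to a function $f_0$ that does not depend on $P$. Weak lower semicontinuity gives $\int(f_0-\mu_P)^2\varphi_{P,0}\le\bar r$ on every ball, and hence on the whole space, for all $P$. This proves the first inequality of Theorem 2.

From now on consider the nested design, with $\tau=\sigma=1$ and $\tau_0=q$. Let $C_g$ consist of all earlier groups. Lemma 2 bounds the risk below by $\sum_gv_g$, and revealing extra entries can only lower the risk.

For the second inequality, reveal the first $p-1$ covariates to everyone and put all of $\gamma=1-q$ on the last covariate. Theorem 2 follows.

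For Theorem 1, put $r=\lfloor\sqrt p\rfloor$ and form $G=\lfloor(p-1)/r\rfloor$ consecutive groups of size $r$. Any remaining covariates before the last form a group with $\gamma=0$, and the last covariate forms its own group. Reveal each group to all subjects who have its first covariate.

For $g\le G$ we then have $m_g=N_{(g-1)r+1}$. By monotonicity, $H'=\sum_{g\le G}r/m_g$ lies between $H-2r/n_1$ and $H$. For $0<\theta\le1-q$, set $\gamma_g=\theta r/(m_gH')$, and give the last covariate $\gamma=1-q-\theta$. Uniformly in $g\le G$,
$$v_g\ge\gamma_g\,\frac{m_g-p}{m_g+1}\cdot\frac{r-1}{r+2+\gamma_g(m_g+1)/q}=\{1-o(1)\}\frac{\gamma_g\,qH'}{\theta+qH'}.$$
Consequently,
$$\mathcal M(\mathcal N)\ge(1-q-\theta)\frac p{n_1}+\frac{\theta qH}{\theta+qH}-o(p/n_1).$$
Take $\theta=\sqrt{p/n_1}$ for (a) and (b), and $\theta=1-q$ for (c). $\square$

### A.5 Proof of Theorem 3 and Corollary 1

After an invertible linear map within each block, a law in $\mathcal L$ has the form (A.5), with blocks as groups, $C_a=U_a^-$, and $\gamma_a=\delta_a$. These maps do not change least-squares predictions.

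*Upper bound.* Let $\hat e=y^*-\omega^\top y$ and $\hat e'=y^*-\omega'^\top y$ be the prediction errors of two least-squares fits. Suppose they use covariates $\Delta\subseteq\Delta'$ and subjects $\mathcal I\supseteq\mathcal I'$, respectively, with $|\mathcal I'|>|\Delta'|+1$.

Conditioning on all values of $X_{\Delta'}$ gives $E(\hat e\hat e')=\sigma^2_{\Delta'}(1+E\omega^\top\omega')$. Since $\sum_i\omega_i'x_{i\Delta}=x_\Delta^*$, we have $\omega^\top\omega'=x_\Delta^{*\top}(\sum_{i\in\mathcal I}x_{i\Delta}x_{i\Delta}^\top)^{-1}x^*_\Delta$. The inverse Wishart mean then yields
$$E(\hat e\hat e')=\sigma^2_{\Delta'}\big/\{1-|\Delta|/(|\mathcal I|-1)\}.\tag{A.6}$$

Write $T(y^*-\bar\mu)=\tau_0y^*+\sum_a\xi_a$, where $\xi_a=\lambda_a\{\tau_a(y^*-\hat\mu_a)-\tau_a^-(y^*-\hat\mu_a^-)\}$. By (A.6), $E\xi_a^2=\lambda_a\delta_a$ and $E(y^*\xi_a)=0$. Also $E(\xi_a\xi_{a'})=0$ whenever block $a'$ lies in $U_a^-$. For nested patterns this covers every pair. So $E(y^*-\bar\mu)^2=1/T$, and the risk is $\rho$.

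For any other pair, (A.5) gives $E(\xi_a\xi_{a'})=E(\bar\xi_a\bar\xi_{a'})$, where $\bar\xi_a$ is the conditional mean of $\xi_a$ given all values of $Y$ and $X_{U_a^-}$. Let $\hat\phi$ be the fitted coefficient of block $a$ in $\hat\mu_a$. Its population value is $\phi=b_a/\tau_a$. Let $\omega$ be the weights of $\hat\mu_a^-$, and let $\mathbb Z$ stack the training values of $\zeta_a$. The Frisch–Waugh formula gives
$$\hat\mu_a-\hat\mu_a^-=\hat\phi^\top\{b_a(y^*-\hat\mu_a^-)+\zeta_a^*-\mathbb Z^\top\omega\}.$$
The vector $\omega$ lies in the span of the covariates $U_a^-$, while $\hat\phi$ involves only the part of $\mathbb Z$ orthogonal to that span. Hence
$$\bar\xi_a=-\lambda_a\tau_a\,E\{b_a^\top(\hat\phi-\phi)\mid Y,X_{U_a^-}\}\,(y^*-\hat\mu_a^-).$$
By rotation invariance, the conditional mean here depends only on the residual sum of squares of the fit $\hat\mu_a^-$. That sum is independent of $y^*-\hat\mu_a^-$.

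Block $a$ has covariance $I+b_ab_a^\top/\tau_a^-$ given $X_{U_a^-}$, so $\operatorname{var}(b_a^\top\hat\phi)=\delta_a\tau_a^-/\{\tau_a^2(\nu_a-|U_a|)\}$. Using (A.6) and $\lambda_a\le1-|U_a|/\nu_a$,
$$E\bar\xi_a^2\le\frac{\lambda_a^2\delta_a\nu_a}{(\nu_a-|U_a|)(\nu_a-|U_a^-|)}\le\frac{\lambda_a\delta_a}{\nu_a-|U_a^-|}\le\frac{\min(\lambda_a,1-\lambda_a)\,\delta_a}{c_a}.$$
By the Cauchy–Schwarz inequality, the cross terms total at most $\min(T,\tau-T)\sum_ac_a^{-1}$. Since $\min(T,\tau-T)\le2T^2\rho$, the upper bound follows.

*Lower bound.* We may assume $c_a\ge49$ for all $a$, since otherwise $\epsilon>1$. We split each block into groups, with $C_g$ consisting of $U_a^-$ and the earlier groups of block $a$. By Lemma 2, it suffices to choose $\gamma_g$ summing to $\delta_a$ within the block so that
$$\sum_gv_g\ge(1-7/\sqrt{c_a})(1-\lambda_a)\delta_a.\tag{A.7}$$
If $\nu_a\le|U_a|$, put all of $\delta_a$ on the last covariate of the block. Then $v\ge\delta_a(|U_a|-1)/(|U_a|+2)$, which gives (A.7).

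Otherwise write $\nu=\nu_a$. For $j<j'<\nu$ and $0<t\le t'$, put $r=j'-j$, $\gamma=t'-t$, and
$$J=\gamma^2\Big/\Big\{\frac{t'}{1-j'/\nu}-\frac t{1-j/\nu}\Big\}.$$
Direct algebra gives two identities:
$$\nu J=(\nu-j')t'-(\nu-j)t+\frac{r^2}{(\nu-j)/t-(\nu-j')/t'},\tag{A.8}$$
$$\gamma-J=\frac\gamma\nu\Big\{j+r+\frac{(\nu-j-r)\,r}{r+\gamma(\nu-j)/t}\Big\}.\tag{A.9}$$

Define $t(j)$ on $[|U_a^-|,|U_a|]$, with end values $\tau_a^-$ and $\tau_a$, by making $(\nu-j)/t(j)$ affine. As a ratio of positive affine functions, $t(j)$ is monotone, hence nondecreasing.

Split the block into $\lfloor\sqrt{c_a}\rfloor$ groups of nearly equal size, so that $|r_g-\sqrt{c_a}|\le2$. Put $\gamma_g=t(j_g+r_g)-t(j_g)$. The last term of (A.8) is then a constant times $r_g$. Thus (A.8) telescopes, and $\sum_gJ_g=\lambda_a\delta_a$.

Compare $v_g$, in which $m=\nu+1$, with (A.9). Since $\nu-j_g\ge r_g$,
$$v_g\ge\frac{r_g(r_g-1)}{(r_g+2)^2}\Big(\gamma_g-J_g-\frac{r_g\gamma_g}\nu\Big)\ge\Big(1-\frac5{\sqrt{c_a}}\Big)(\gamma_g-J_g)-\frac{2\sqrt{c_a}\,\gamma_g}\nu.$$
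Summing over $g$ and using $1-\lambda_a\ge c_a/\nu$ gives (A.7). This proves Theorem 3.

*Corollary 1.* Holding out $h$ complete cases leaves the blocks and the sets $U_a$ unchanged, and replaces $\nu_a$ by $\nu_a-h$. By (A.9), $\nu_a(1-\lambda_a)\delta_a$ is nondecreasing in $\nu_a$. So $\tau-T$ grows by a factor of at most $1+o(1)$. Because $\tau\rho$ is bounded, the same is true of $\rho$.

Given the retained data, the response and the candidate predictions of a fresh subject are jointly normal. By (A.6), least squares on $h$ cases multiplies the mean squared prediction error of the best combination by at most $(h-1)/(h-2A-1)$. The risk is therefore at most $\{1+o(1)\}(\tau^{-1}+\rho)-\tau^{-1}$. This is $\{1+o(1)\}\rho$, since $\tau\rho$ is bounded away from zero. Theorem 3 gives the matching lower bound. $\square$
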